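# The Exact Gain from Voted Bagging of the Maximum Score Predictor with Many Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum score predictor forecasts the sign of a series by the linear rule with the smallest in-sample asymmetric cost. We compute how much majority-vote bagging improves it. The $n$ observations are stationary and geometrically mixing, and satisfy a joint density bound. The regressors are Gaussian, and their number $k$ tends to infinity with $k\le n^{1-\epsilon_0}$. The probability of a positive outcome depends on a fixed number of linear indices and crosses the decision threshold with positive slope along a hyperplane. In this setting the excess cost of the unbagged predictor is asymptotic to an explicit constant times $(k/n)^{2/3}$. With full-size bootstrap samples, a vote of three fits multiplies this cost by $0.903$. A vote over the whole bootstrap distribution multiplies it by $2^{2/3}q\approx0.345$, where $q$ is the smallest positive root of $27q^2(1-q)=1$. These factors do not depend on the cost asymmetry, the link function, the serial dependence or the block length. They arise because the errors of any two bootstrap fits meet at a deterministic limiting angle. Fixed $k$ and non-Gaussian regressors are not covered.

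*Key Words:* Asymmetric cost, Bagging, Binary prediction, Cube root asymptotics, Disorder chaos, Majority voting, Maximum score.

*JEL Classification:* C14, C25, C53.

## 1 Introduction

Breiman (1996) proposed improving an unstable classifier by refitting it on bootstrap samples and letting the fits vote. Lee and Yang (2005) studied this procedure for forecasting the sign of a time series under an asymmetric cost. They pointed out that the usual explanation of bagging does not account for it. According to Bühlmann and Yu (2002), averaging helps by turning a hard decision into a soft one, but the outcome of a vote is again a hard decision.

Lee and Yang also showed that optimal sign prediction is the maximum score problem of Manski (1975). They set the maximum score estimator aside because of its cube root rate and non-normal limit (Kim and Pollard 1990), and used the sign of a quantile regression instead. For that predictor they found that the advantage of voting disappears in large samples. This leaves open what the vote does for the predictor that minimizes the forecaster's own cost, which is far less stable.

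We answer this question exactly in a benchmark model. It has a growing number $k$ of Gaussian regressors, a linear optimal decision boundary, and weakly dependent data (Assumptions 1–3). Here the vote changes the leading term of the excess cost. One bootstrap fit is 59% worse than the original fit. A vote of three is 10% better, and a vote over the whole bootstrap distribution removes 65% of the excess cost. These figures hold whether $k$ grows very slowly or almost as fast as the sample size.

Several earlier results are close to this one.

- Mukherjee, Banerjee and Ritov (2021) find the rate of maximum score in growing dimension up to logarithmic factors. Seo and Otsu (2018) develop cube root theory for dependent data in fixed dimension.
- The bootstrap is inconsistent for maximum score (Abrevaya and Huang 2005). Known gains for cube root estimators concern *averages* over *subsamples* in fixed dimension (Bühlmann and Yu 2002; Shi, Lu and Song 2018; Banerjee, Durot and Sen 2019). A bound on the variance of an average does not control a vote.
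- For votes, Hall and Samworth (2005) analyze nearest neighbors, where a gain requires resamples smaller than the sample. Larsen (2023) obtains the optimal worst-case order when labels are noiseless.
- Exact risk formulas for bagging in high dimension, such as those of Koriyama et al. (2024), rely on a convex loss.

As far as we know, the exact cost of maximum score in growing dimension has not been established before, with or without bagging.

Near the optimum, the sample score behaves like Lévy's Brownian field minus a quadratic. On a sphere this field is a mixed spherical spin glass. Such fields were studied by Mézard and Parisi (1991) and Fyodorov and Sommers (2007). Two bootstrap samples produce two copies of the field with correlation $1/2$, and the cost of the vote is determined by the angle between their maximizers. Finding this angle is a problem of *disorder chaos* (Le Doussal 2006; Chatterjee 2014). Chen and Sen (2017) solve it for smooth mixtures of even degree, and our equation for the angle has the same form as theirs. Our field has odd terms and is not differentiable, so we give a different proof. It combines hypercontractivity, which Eldan (2020) also uses to prove chaos, with a tangent-line comparison in the spirit of Guerra (2003).

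The paper proceeds as follows. Section 2 defines the predictors and states the main result. Section 3 finds the angle for the Gaussian field. Section 4 relates the field to the time series and its block bootstrap. Section 5 computes the cost of the vote, and Section 6 concludes.

## 2 Bagging the Maximum Score Predictor

### 2.1 Cost function

Let $G_{t+1}=\mathbf 1(Y_{t+1}>0)$ and fix $\alpha\in(0,1)$. Predicting $0$ when $G_{t+1}=1$ costs $\alpha$, and the opposite error costs $1-\alpha$. A binary predictor $g$ based on regressors $X_t$ therefore has cost
$$\alpha G_{t+1}+(1-\alpha-G_{t+1})\,g(X_t).$$
With $p(X_t)=\Pr(G_{t+1}=1\mid X_t)$, the optimal predictor is $g^\dagger=\mathbf 1(p>1-\alpha)$. The excess cost of $g$ is
$$\mathcal E(g)=\mathbb E_X\big[\{1-\alpha-p(X)\}\{g(X)-g^\dagger(X)\}\big].$$
Here $X$ has the stationary distribution and the training sample is held fixed. We compare trained predictors by $\mathbb E\,\mathcal E(\hat g)$, the average over training samples and resamples.

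A linear predictor has the form $\mathbf 1(b_0+b'x>0)$. A *maximum score fit* to a sample is a linear predictor that minimizes the average cost on that sample. It may be selected by any measurable rule, and it may miss the minimum by a deterministic amount $o((k/n)^{2/3})$, with $k$ as in Assumption 1. We write $\hat g$ for the fit to $\{(X_t,G_{t+1})\}_{t=1}^n$.

### 2.2 Forming the vote

1. Draw $N$ blocks independently and uniformly from the $n-\ell+1$ blocks of $\ell$ consecutive observations. We require $\ell=o(n)$ and $n/(N\ell)\to\tau\in[1,\infty)$. Ordinary bagging has $\tau=1$, and $\ell=1$ is allowed.
2. Do this $J$ times independently, and compute a maximum score fit $\hat g^j$ on each resample.
3. For odd $J$, set $\hat g_J^B=\mathbf 1(J^{-1}\sum_j\hat g^j>1/2)$. For $J=\infty$, replace the average by the bootstrap expectation.

### 2.3 Asymptotic cost

For each $n$ the sequence $(X_t,G_{t+1})$ is strictly stationary. The constants $d,K,\epsilon_0,s_0$ and the function $p(s,v)$ below do not depend on $n$.

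**Assumption 1.** After an invertible affine transformation, which the forecaster need not know, $X_t=(S_t,V_t,Z_t)\in\mathbb R\times\mathbb R^d\times\mathbb R^k$ is standard normal and $p(X_t)=p(S_t,V_t)$. Also $k\to\infty$ and $k\le n^{1-\epsilon_0}$, where $\epsilon_0>0$.

**Assumption 2.** For each $v$, the function $s\mapsto p(s,v)-(1-\alpha)$ has the sign of $s-s_0$, is at most $K|s-s_0|$ in absolute value, and has a derivative $\dot p(v)>0$ at $s_0$.

**Assumption 3.** The absolute regularity coefficients satisfy $\beta(i)\le n^Ke^{-i/K}$. For $t\ge1$ the joint density of $(S_0,S_t)$ is at most $K$.

Assumption 2 says that the optimal predictor is linear, namely $g^\dagger=\mathbf 1(S>s_0)$. The indices $V$ allow for heteroskedasticity.

For example, let $X_{t+1}=AX_t+\varepsilon_{t+1}$ be a standardized Gaussian autoregression with $\|A\|$ bounded away from one. Let $Y_{t+1}$ be a constant plus the first coordinate of $X_{t+1}$, and let the first row of $A$ have a fixed nonzero length. Then $p$ is a probit function of one index. The mixing bound follows from Pinsker's inequality, because the mutual information at lag $i$ is $O(k\|A\|^{2i})$.

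Let $\phi$ be the standard normal density and $\kappa=\phi(s_0)\,\mathbb E\dot p(V)$. Let $v_J$ be the variance of the median of $J$ independent standard normals, with $v_\infty=0$.

**Proposition 1.** *Under Assumptions 1–3,*
$$\Big(\frac nk\Big)^{2/3}\mathbb E\,\mathcal E(\hat g)\to\frac32\left\{\frac{\alpha^2(1-\alpha)^2\phi(s_0)^2}{16\pi\kappa}\right\}^{1/3}.\tag{1}$$
*For the resampling scheme of Section 2.2, with $J$ fixed and odd or $J=\infty$,*
$$\frac{\mathbb E\,\mathcal E(\hat g_J^B)}{\mathbb E\,\mathcal E(\hat g)}\to(1+\tau)^{2/3}\{q_\tau+(1-q_\tau)v_J\},\tag{2}$$
*where $q_\tau$ is the unique root in $(0,2/3)$ of*
$$27q^2(1-q)=\frac4{(1+\tau)^2}.\tag{3}$$

The proof is completed in Section 5. The limit in (2) takes the following values.

| Resample size | $q_\tau$ | $J=1$ | $J=3$ | $J=5$ | $J=\infty$ |
|---|---|---|---|---|---|
| $n$ | 0.218 | 1.587 | 0.903 | 0.702 | 0.345 |
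| $n/2$ | 0.138 | 2.080 | 1.092 | 0.802 | 0.287 |
| $n/4$ | 0.080 | 2.924 | 1.441 | 1.006 | 0.235 |

Since $v_J$ decreases along odd $J$, ordinary bagging improves the predictor for every odd $J\ge3$.

## 3 Maximizers of the Limiting Field

In this section $u$ and $v$ range over the unit sphere of $\mathbb R^k$, and limits are taken as $k\to\infty$. Let $W$ be the continuous centered Gaussian field with
$$\mathbb E\,W(u)W(v)=\frac{\xi(u\cdot v)}k,\qquad \xi(q)=1-\sqrt{\frac{1-q}2}.$$
Its increments have variance $|u-v|/k$. We have
$$\xi'(q)=2^{-3/2}(1-q)^{-1/2},\qquad \xi''(q)=2^{-5/2}(1-q)^{-3/2}.$$
Thus $\xi$ is convex on $[-1,1]$, and $\xi(q)=\sum_{i\ge0}c_iq^i$ with all $c_i>0$. Accordingly,
$$W(u)=W_0+h\cdot u+H(u),$$
where the three terms are independent. The variable $W_0$ does not depend on $u$, $h\sim N(0,c_1I/k)$, and $H$ has covariance $k^{-1}\sum_{i\ge2}c_i(u\cdot v)^i$. Note that $|h|\to h_0=\xi'(0)^{1/2}=8^{-1/4}$.

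We use the inequalities of Dudley, Sudakov and Sudakov–Fernique. We also use the fact that the variance of a Gaussian maximum is at most the largest pointwise variance (Boucheron, Lugosi and Massart 2013). Dudley's inequality gives, for $\delta\le1$ and all $k$,
$$\mathbb E\sup_{|u-v|\le\delta}|W(u)-W(v)|\le C\sqrt{\delta\log(3/\delta)}.\tag{4}$$
Two further published results are needed.

**Hypercontractivity** (Nelson 1973). Let $W^1,W^2$ be jointly Gaussian copies of $W$ whose cross-covariance is $\rho\in[0,1]$ times the covariance of $W$. For every measurable set $A$,
$$\Pr(W^1\in A,\ W^2\in A)\le\Pr(W\in A)^{2/(1+\rho)}.$$

**Ground state formula** (Chen and Sen 2017, Theorem 1; Jagannath and Tobasco 2017). Let $\eta$ be a nonzero polynomial with nonnegative coefficients and $\eta(0)=\eta'(0)=0$. Let $H_\eta$ be a centered Gaussian field with covariance $\eta(u\cdot v)/k$. Then
$$\mathbb E\max_u\{tu_1+H_\eta(u)\}\to\inf_\chi\frac12\Big\{t^2\chi(0)+\int_0^1\Big(\eta''\chi+\frac1\chi\Big)\Big\},\tag{5}$$
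where $\chi$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$.

### 3.1 The maximum

**Lemma 1.** *For $t>0$, $\mathbb E\max_u\{tu_1+H(u)\}$ converges to a differentiable function $\gamma(t)$. Its value and slope at $h_0$ are*
$$\gamma_0=(27/2)^{1/4},\qquad \mu=(4/27)^{1/4}.$$

*Proof:* The function $x\mapsto\int_0^x\{\xi''(x)-\xi''(s)\}\,ds$ has derivative $x\xi'''(x)$ and increases from $0$ to $\infty$ on $[0,1)$. Let $x$ be the point where it equals $t^2$. We claim that
$$\gamma(t)=x\sqrt{\xi''(x)}+\int_x^1\sqrt{\xi''}.\tag{6}$$

Truncate $H$ at degree $D$, so that $\eta(q)=\sum_{i=2}^Dc_iq^i$. The omitted field has increment variance at most $k^{-1}\min\{|u-v|,4\sum_{i>D}c_i\}$. By Dudley's inequality, its expected maximum tends to zero as $D\to\infty$, uniformly in $k$. It therefore suffices to show that the infimum in (5) tends to (6).

For an upper bound, take $\chi(s)=\xi''(\max\{s,x\})^{-1/2}+\epsilon$. This function is concave because $(1-s)^{3/4}$ is. Let $\epsilon\downarrow0$, and use $\eta''\le\xi''$ together with $t^2+\int_0^x\xi''=x\xi''(x)$. The resulting bound is (6).

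For a lower bound, use $\eta''\chi+1/\chi\ge2\sqrt{\eta''}$ on $[x,1]$. On $[0,x]$ use $1/\chi\ge2\sqrt{\eta''(x)}-\eta''(x)\chi$ and
$$\int_0^x\{\eta''(x)-\eta''\}\chi\le\chi(0)\int_0^x\{\xi''(x)-\xi''\}=t^2\chi(0).$$
The infimum is thus at least $x\sqrt{\eta''(x)}+\int_x^1\sqrt{\eta''}$, which increases to (6).

The derivative of (6) in $x$ is $x\xi'''(x)/(2\sqrt{\xi''(x)})$, so $\gamma'(t)=t/\sqrt{\xi''(x)}$. At $t=h_0$ the equation for $x$ becomes $x\xi''(x)=\xi'(x)$. Hence $x=2/3$, and substitution gives $\gamma_0$ and $\mu$. ■

### 3.2 Near-maximizers

Let $\mathcal N_\epsilon=\{u:W(u)\ge\max W-\epsilon\}$. Call a set *$\delta$-small* if it can be covered by at most $\exp(\delta^3k)$ balls of radius $\delta$ centered on the sphere.

**Lemma 2.** *For each $\delta\in(0,1/5)$ there is an $\epsilon>0$ such that, for all large $k$, the following hold with probability at least $1-\delta$:*

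*(a) $\big|u\cdot h/|h|-\mu\big|\le\delta$ for all $u\in\mathcal N_\epsilon$;*

*(b) $\mathcal N_\epsilon$ is $\delta$-small.*

*Proof:* (a) For $u\in\mathcal N_\epsilon$ and $|s|<1$,
$$s\,h\cdot u\le\max_v\{W(v)+s\,h\cdot v\}-\max W+\epsilon.$$
By Lemma 1, isotropy and the variance bound, the right side converges in probability to $\gamma((1+s)h_0)-\gamma_0+\epsilon$. Take $s=\pm\sqrt\epsilon$ with $\epsilon$ small, and use $\gamma'(h_0)=\mu$.

(b) Let $z\sim N(0,I/k)$ be independent of $W$, and set $\omega=\mathbb E_z\sup_{u\in\mathcal N_\epsilon}z\cdot u\ge0$. For $s>0$,
$$\mathbb E\max W-\epsilon+s\,\mathbb E\omega\le\mathbb E\max_u\{W(u)+s\,z\cdot u\}\to\gamma\Big(\sqrt{h_0^2+s^2}\Big)\le\gamma_0+s^2.$$
The last step holds because $\gamma$ is 1-Lipschitz and $h_0>1/2$. Taking $s=\sqrt\epsilon$ gives $\limsup\mathbb E\omega\le2\sqrt\epsilon$. By Sudakov's inequality, the logarithm of the $\delta$-covering number of $\mathcal N_\epsilon$ is at most $Ck\omega^2/\delta^2$. Markov's inequality finishes the proof. ■

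### 3.3 Two correlated fields

Let $W^1,W^2$ be copies of $W$ with correlation $\rho=1/(1+\tau)\le1/2$. Define
$$F_k(q)=\mathbb E\max_{u\cdot v=q}\{W^1(u)+W^2(v)\},\qquad F(q)=\limsup_kF_k(q)\le2\gamma_0.$$

**Proposition 2.** *The function $F$ is continuous on $[-1,1]$, and $F(q)<2\gamma_0$ for every $q\ne q_\tau$.*

*Proof:* Moving $v$ by at most $|\arccos q-\arccos\tilde q|$ changes the inner product from $q$ to $\tilde q$. Continuity therefore follows from (4).

Suppose $F(q)=2\gamma_0$, and restrict $k$ to a subsequence on which $F_k(q)\to2\gamma_0$. The amount by which the constrained maximum falls short of $\max W^1+\max W^2$ is nonnegative, and its mean tends to zero. So for every $\epsilon>0$, with probability tending to one,
$$\text{there are }u\in\mathcal N^1_\epsilon\text{ and }v\in\mathcal N^2_\epsilon\text{ with }u\cdot v=q.\tag{7}$$

*Step 1: $q\le\rho$.* We may assume $q>0$. Fix $0<\delta<a<1/5$ and take $\epsilon$ from Lemma 2. For a unit vector $x$, let $A_x$ be the set of fields for which $\mathcal N_\epsilon$ is $\delta$-small and contains a point $u$ with $u\cdot x\ge a$.

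By isotropy, $\Pr(W\in A_x)$ does not depend on $x$. Averaging over a uniform $x$ and applying the spherical cap bound to each center gives
$$\Pr(W\in A_x)\le\exp\{\delta^3k-(a-\delta)^2k/2\}.$$

Now fix $u,v$ with $u\cdot v=q$. The projection $y$ of a uniform $x$ on a plane containing them has density $\frac{k-2}{2\pi}(1-|y|^2)^{(k-4)/2}$. The region $\{y\cdot u\ge a,\ y\cdot v\ge a\}$ is at squared distance $2a^2/(1+q)$ from the origin. Hence, by (7) and Lemma 2(b),
$$\mathbb E_x\Pr(W^1\in A_x,\ W^2\in A_x)\ge\Big(1-\frac{2a^2}{1+q}\Big)^{k/2}e^{-o(k)}.$$
Apply hypercontractivity, take logarithms and divide by $k$. Letting $k\to\infty$ and then $\delta\to0$, we obtain
$$\frac12\log\Big(1-\frac{2a^2}{1+q}\Big)\le-\frac{a^2}{1+\rho}.$$
Dividing by $a^2$ and letting $a\to0$ gives $q\le\rho$.

*Step 2: moving the correlation into the linear terms.* By Step 1,
$$\tilde\rho:=\frac{\rho\,\xi'(q)}{\xi'(0)}=\frac\rho{\sqrt{1-q}}<1.$$
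Define $\tilde W^i(u)=h^i\cdot u+H^i(u)$ for $i=1,2$. Here $h^1,h^2$ are jointly Gaussian copies of $h$ with correlation $\tilde\rho$. The fields $H^1,H^2$ are copies of $H$, independent of each other and of $(h^1,h^2)$.

Each $\tilde W^i$ has the same increment variances as $W^i$. If $u\cdot v=\bar u\cdot\bar v=q$, the convexity of $\xi$ gives
$$\begin{aligned}k\,\mathbb E\{W^1(u)-W^1(\bar u)\}\{W^2(v)-W^2(\bar v)\}&=\rho\{2\xi(q)-\xi(u\cdot\bar v)-\xi(\bar u\cdot v)\}\\&\le\rho\,\xi'(q)\{2q-u\cdot\bar v-\bar u\cdot v\}.\end{aligned}$$
The last expression is the same quantity computed for $\tilde W^1,\tilde W^2$. By the Sudakov–Fernique inequality, the expected constrained maximum for the new fields is at least $F_k(q)$. Thus (7) also holds for them.

*Step 3: the angle for the new fields.* Let $e_i=h^i/|h^i|$, and let $P_i$ be the projection on $e_i^\perp$. Fix $\delta<1/5$, take $\epsilon$ from Lemma 2, and work on the event that its conclusions hold for both new fields.

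Given $h^1,h^2,H^2$, the law of $\mathcal N^1_\epsilon$ is invariant under orthogonal maps that fix $e_1$. We may therefore apply to it an independent uniform map $O$ of this kind. For centers $u,v$ of the two covers,
$$\Pr\nolimits_O(|OP_1u\cdot v|>\delta)\le2e^{-(k-1)\delta^2/2}.$$
There are at most $e^{2\delta^3k}$ pairs of centers. So, outside an event of vanishing probability, $|P_1u\cdot v|\le3\delta$ for all $u\in\mathcal N^1_\epsilon$ and $v\in\mathcal N^2_\epsilon$. In the same way, $|P_2v\cdot e_1|\le2\delta$.

Since $e_1\cdot e_2\to\tilde\rho$, Lemma 2(a) now gives
$$u\cdot v=(u\cdot e_1)(v\cdot e_2)(e_1\cdot e_2)+O(\delta)=\mu^2\tilde\rho+O(\delta)$$
for all such pairs, with probability at least $1-2\delta-o(1)$. Compare this with (7) and let $\delta\to0$. We obtain
$$q=\mu^2\tilde\rho=\frac{2\rho}{\sqrt{27(1-q)}}.$$
Thus $q$ is positive, solves (3), and is at most $1/2$. It follows that $q=q_\tau$. ■

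## 4 From the Time Series to the Field

Assumptions 1–3 hold from now on. The symbol $\Lambda$ denotes a factor of the form $C(\log n)^C$, which may change from line to line. We put $m=\lceil\log^2n\rceil$, so that $\beta(m)$ is eventually smaller than any given negative power of $n$.

### 4.1 Weights and local coordinates

Let $w_t^j$ be $n/(N\ell)$ times the number of appearances of date $t$ in resample $j$. The weights are independent of the data, and $\sum_tw_t^j=n$.

The counts are binomial with bounded means. Hence each moment of $w_t^j$ is bounded, $\|\max_tw_t^j\|_4\le C\log n$, and $\Pr(\max_tw_t^j>\log n)\to0$. At two dates that are at least $\ell$ apart and at least $\ell$ from both ends, the counts converge to independent Poisson variables with mean $1/\tau$. Chebyshev's inequality then gives
$$\frac1n\sum_tw_t^iw_t^j\to^p1+\tau\,\mathbf 1(i=j).\tag{8}$$
Statements about a single fit will include the original sample, as the case $w_t\equiv1$, $\tau=0$.

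Write $\tilde X=(1,V,Z)$ and $\theta=(a,u)\in\mathbb R^{d+1}\times\mathbb R^k$. Define
$$g_\theta=\mathbf 1(S>s_0+\theta\cdot\tilde X),\qquad f_\theta=(G-1+\alpha)(g_\theta-g^\dagger).$$
Minimizing the cost over these predictors amounts to maximizing $\sum_tw_tf_\theta(t)$. We have
$$-\mathbb Ef_\theta=\mathcal E(g_\theta)=\mathbb E\,\Psi(V,\theta\cdot\tilde X),\qquad\Psi(v,y)=\int_{s_0}^{s_0+y}\{p(s,v)-1+\alpha\}\phi(s)\,ds.$$

By Assumption 2, $0\le\Psi(v,y)\le Ky^2$ and $\Psi(v,y)/y^2\to\phi(s_0)\dot p(v)/2$ as $y\to0$. The excess cost depends on $\theta$ only through $(a,|u|)$. Dominated convergence therefore gives, uniformly in $k$,
$$\mathcal E(g_\theta)=\tfrac\kappa2\{Q(a)+|u|^2\}+o(|\theta|^2),\tag{9}$$
where $Q(a)=\mathbb E[\dot p(V)\{a\cdot(1,V)\}^2]/\mathbb E\dot p(V)$ is positive definite.

Since $S$ is independent of $\tilde X$ and has density below one, $\Pr(f_\theta\ne f_{\bar\theta})\le|\theta-\bar\theta|$. At $S=s_0$ the conditional second moment of $G-1+\alpha$ is $\alpha(1-\alpha)$. So, as $r\to0$ and uniformly for bounded $a,u,v$,
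$$\mathbb E(f_{r(a,u)}-f_{r(a,v)})^2=r\sigma_0|u-v|+o(r),\qquad\sigma_0=\sqrt{2/\pi}\,\alpha(1-\alpha)\phi(s_0).\tag{10}$$

We choose the scale $r$ and the rescaled score $M$ by
$$r^3=\frac{(1+\tau)\sigma_0k}{\kappa^2n},\qquad M(\theta)=\frac1{\kappa nr^2}\sum_tw_tf_{r\theta}(t),\qquad\bar M=M-\mathbb EM.\tag{11}$$
Then $k\asymp nr^3$, and $\Lambda r^{1/4}\to0$ by Assumption 1. By (9), $\mathbb EM(\theta)=-\{Q(a)+|u|^2\}/2+o(1)$ uniformly on bounded sets.

### 4.2 Oscillation and rate

Let $\nu(f)=\sum_tw_t\{f(t)-\mathbb Ef\}$. Consider a finite class $\mathcal H$ of functions bounded by one. Let $L\ge1+\log|\mathcal H|$, and let $\sigma^2$ bound $\sum_{|i|\le m}|\operatorname{Cov}(f(0),f(i))|$ over the class. Then
$$\Big\|\max_{f\in\mathcal H}|\nu(f)|\Big\|_4\le C\sigma\sqrt{nL}+\Lambda L.\tag{12}$$

To see this, condition on the weights and divide the sample into blocks of length $m$. By the coupling of Berbee (1979), the odd blocks agree with independent blocks outside an event of probability $n\beta(m)$, and so do the even blocks. The block sums are bounded by $2m\max_tw_t$, and their variances add up to at most $\sigma^2\sum_tw_t^2$. Apply Bernstein's inequality and a union bound, and then integrate over the weights.

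If $\mathbb E|f|\le1/n$ throughout $\mathcal H$, we can take $\sigma^2=Cm/n$, and (12) reduces to $\Lambda L$.

**Lemma 3.** *Uniformly for $1\le B\le1/r$ and $n^{-3}\le\delta\le B$,*
$$\Big\|\sup_{|\theta|,|\bar\theta|\le B,\ |\theta-\bar\theta|\le\delta}|\bar M(\theta)-\bar M(\bar\theta)|\Big\|_4\le C\sqrt{\delta\log(3B/\delta)}+o(1)B^{3/4}.$$

*Proof:* Let $f=f_{r\theta}-f_{r\bar\theta}$ with $|\theta|,|\bar\theta|\le B$. Its variance is at most $r|\theta-\bar\theta|$. Outside an event of probability $n^{-5}$, it vanishes unless $|S-s_0|\le Br\log n$. By the joint density bound, each covariance at a nonzero lag is therefore at most $\min\{2Br,\Lambda B^2r^2\}$ in absolute value. So we may use
$$\sigma^2=r|\theta-\bar\theta|+\Lambda(Br)^{3/2}.$$

Take nets of the ball at resolutions $\delta_j=2^{-j}\delta$, stopping once $\delta_j\le n^{-3}$. There are $O(\log n)$ nets, and the $j$th has logarithmic size at most $Ck\log(3B/\delta_j)$. Chain $\theta$ and $\bar\theta$ to the coarsest net and join them there. Links at level $j$ have length at most $3\delta_j$. By (12), and after division by $\kappa nr^2$, that level contributes at most
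$$C\sqrt{\delta_j\log(3B/\delta_j)}+\Lambda r^{1/4}B^{3/4}+\Lambda r.$$
These terms add up to the stated bound.

It remains to pass from $\theta$ to its nearest point $\theta_0$ in the finest net. The difference $|f_{r\theta}-f_{r\theta_0}|$ is at most
$$b_{\theta_0}=\mathbf 1(|S-s_0-r\theta_0\cdot\tilde X|\le n^{-3}|\tilde X|),$$
whose mean is at most $n^{-2}$. Thus $|\nu(f_{r\theta}-f_{r\theta_0})|\le|\nu(b_{\theta_0})|+2/n$. By (12), this step contributes $\Lambda r$. ■

**Lemma 4.** *Outside an event of probability $o(r^2)$, a maximum score fit equals $g_{r\hat\theta}$ with $|r\hat\theta|\le1$. If we set $\hat\theta=0$ on that event, then $\mathbb E|\hat\theta|^3\le C$.*

*Proof:* The excess cost of a linear predictor is a fixed continuous function of its normalized coefficients $(b_0,b_S,b_V,|b_Z|)$. These lie in a compact set of fixed dimension, and the function vanishes only at $g^\dagger$. Together with (9), this yields a constant $c>0$ such that $\mathcal E(g_\theta)\ge c|\theta|^2$ for $|\theta|\le1$, and $\mathcal E\ge c$ for all other linear predictors.

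Couple to independent blocks as above and symmetrize. By Sauer's lemma, linear predictors produce at most $(n+1)^{k+d+2}$ patterns on the sample. Hoeffding's inequality then gives
$$\Big\|\sup_g\big|\nu\big((G-1+\alpha)(g-g^\dagger)\big)\big|\Big\|_4\le\Lambda\sqrt{nk}.$$
So the fit has $\mathcal E\ge c$ with probability at most $\Lambda(k/n)^2=o(r^2)$.

Next let $1\le B\le1/r$. If $B/2<|\hat\theta|\le B$, then $M(\hat\theta)\ge-o(1)$ forces $\bar M(\hat\theta)$ to exceed a fixed multiple of $B^2$. By Lemma 3 with $\delta=B$, this has probability at most $CB^{-5}$. Summing over dyadic shells proves the moment bound. ■

### 4.3 Gaussian approximation

**Lemma 5.** *Fix $a$, $\lambda\ge0$ and $q\in[-1,1]$, and let $u,v$ range over unit vectors.*

*(a) For the original sample or for one resample,*
$$\sup_uM(a,\lambda u)\to^p\gamma_0\sqrt\lambda-\{Q(a)+\lambda^2\}/2.$$

*(b) For two different resamples,*
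$$\sup_{u\cdot v=q}\{M^1(0,\lambda u)+M^2(0,\lambda v)\}=\sqrt\lambda\,F_k(q)-\lambda^2+o_p(1).$$

*Proof:* We use the smooth maximum of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013), with Stein's treatment of local dependence as in Röllin (2013).

The means are given by (9), and $\bar M(a,0)=o_p(1)$ by (12). We must compare the remaining centered field with $\sqrt\lambda W(u)$ in case (a), and with $\sqrt\lambda\{W^1(u)+W^2(v)\}$ in case (b). The Gaussian maxima have variance $O(1/k)$, so they concentrate at their means. By (4) and Lemma 3, it suffices to compare maxima over a $\delta$-net $\mathcal A$ of the index set, for each fixed $\delta$. Such a net can be chosen with $\log|\mathcal A|=O(k)$.

Let $I_t=\mathbf 1(|S_t-s_0|\le r\log n)$ and
$$d_u(t)=\{f_{r(a,\lambda u)}(t)-f_{r(a,0)}(t)\}I_t.$$
The part removed by $I_t$ has mean absolute value below $1/n$. By (12), its effect on the maximum is $O_p(\Lambda r)$.

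Condition on the weights. We may assume that $\max_tw^j_t\le\log n$ and that the limits (8) hold. In case (a), let $\zeta_t\in\mathbb R^{\mathcal A}$ have coordinates $w_t\{d_u(t)-\mathbb Ed_u\}/(\kappa nr^2)$. In case (b), use the sum of the two corresponding terms. Then
$$\|\zeta_t\|_\infty\le\Lambda\frac rk(I_t+\mathbb EI_t),\qquad\mathbb EI_t\le\Lambda r,\qquad\mathbb EI_sI_t\le\Lambda r^2\quad(s\ne t).\tag{13}$$

Put $\eta_t=\sum_{|s-t|\le m}\zeta_s$ and $\bar\eta_t=\sum_{|s-t|\le2m}\zeta_s$. Let $\Gamma$ be the Gaussian field on $\mathcal A$, with covariance matrix $\Sigma$. We claim that
$$\max_{i,j}\Big|\sum_t\mathbb E\zeta_{ti}\eta_{tj}-\Sigma_{ij}\Big|=o(1/k).\tag{14}$$
By (10) and polarization, $\operatorname{Cov}(d_u,d_v)=r\sigma_0\lambda\,\xi(u\cdot v)+o(r)$. With (8) and (11), the terms at lag zero therefore add up to $\Sigma_{ij}+o(1/k)$. This is where the correlation $1/(1+\tau)$ arises. By (13), the other lags contribute at most $\Lambda nr^4/k^2\le\Lambda r/k$. This proves (14).

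Fix $A\ge1$ and a function $\psi$ with three bounded derivatives. Set
$$T(x)=\psi\Big(\frac1{Ak}\log\sum_ie^{Akx_i}\Big).$$
The argument of $\psi$ is within $O(1/A)$ of $\max_ix_i$. For $j\le3$, the absolute values of the $j$th order partial derivatives of $T$ add up to at most $C(Ak)^{j-1}$.

Let $U_y=\sqrt y\sum_t\zeta_t+\sqrt{1-y}\,\Gamma$, with $\Gamma$ independent of the data. Gaussian integration by parts gives
$$2\frac d{dy}\mathbb ET(U_y)=y^{-1/2}\sum_t\mathbb E\,\zeta_t\cdot\nabla T(U_y)-\langle\Sigma,\mathbb E\nabla^2T(U_y)\rangle.$$
By Taylor's formula,
$$\zeta_t\cdot\nabla T(U_y)=\zeta_t\cdot\nabla T(U_y-\sqrt y\,\eta_t)+\sqrt y\,\langle\zeta_t\eta_t',\nabla^2T(U_y-\sqrt y\,\bar\eta_t)\rangle+R_t,$$
where (13) gives $\mathbb E|R_t|\le\Lambda k^2(r/k)^3r$.

A stretch of data is within total variation distance $3\beta(m)$ of being independent of all the data more than $m$ periods away. Up to errors smaller than any power of $1/n$, the first term on the right thus has mean zero, and the expectation of the second factors. After factoring, we replace $U_y-\sqrt y\,\bar\eta_t$ by $U_y$, at a cost of the same order as the bound on $\mathbb E|R_t|$.

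Sum over $t$, use (14), and integrate over $y\in(0,1)$. We obtain
$$\Big|\mathbb ET\Big(\sum_t\zeta_t\Big)-\mathbb ET(\Gamma)\Big|\le o(1)+\Lambda nr^4/k=o(1).$$
The bound is uniform over translates of $\psi$. Letting $A\to\infty$ and then $\delta\to0$ proves (b). With Lemma 1, it also proves (a). ■

## 5 The Cost of the Vote

### 5.1 Geometry of the bootstrap fits

The function $\gamma_0\sqrt\lambda-\lambda^2/2$ has a unique maximizer $\lambda_0=(\gamma_0/2)^{2/3}$, which satisfies
$$\lambda_0^2=3\cdot32^{-1/3}.\tag{15}$$

**Proposition 3.** *Under Assumptions 1–3, each fit $\hat\theta=(\hat a,\hat u)$ satisfies $\hat a\to^p0$ and $|\hat u|\to^p\lambda_0$ on its scale (11). The fits to two different resamples from Section 2.2 satisfy*
$$\hat u^1\cdot\hat u^2\to^p\lambda_0^2\,q_\tau.$$

*Proof:* By Lemma 3, the convergence in Lemma 5(a) is uniform on compact sets of $(a,\lambda)$. The limit is uniquely maximized at $(0,\lambda_0)$. By Lemma 4, $\hat\theta=O_p(1)$. With probability tending to one, $\hat\theta$ also maximizes $M$ to within $o(1)$. This proves the first assertion, and shows that $M(\hat\theta)\to^p\gamma_0\sqrt{\lambda_0}-\lambda_0^2/2$.

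Let $\hat q$ be the cosine of the angle between $\hat u^1$ and $\hat u^2$. Let $L_n(q)$ be the supremum in Lemma 5(b) with $\lambda=\lambda_0$. By Lemma 3, moving each $\hat\theta^j$ to $(0,\lambda_0\hat u^j/|\hat u^j|)$ changes $M^j$ by $o_p(1)$. Hence
$$L_n(\hat q)\ge2\gamma_0\sqrt{\lambda_0}-\lambda_0^2-o_p(1).$$

Fix $\delta>0$. By Proposition 2, $F$ is bounded away from $2\gamma_0$ on the compact set $\{|q-q_\tau|\ge\delta\}$. Apply Lemma 5(b) on a fine finite grid in this set, and Lemma 3 between grid points. With probability tending to one, $L_n$ then stays a fixed distance below $2\gamma_0\sqrt{\lambda_0}-\lambda_0^2$ on the whole set. Therefore $\hat q\to^pq_\tau$. ■

### 5.2 Proof of Proposition 1

*The unbagged predictor.* By (9) and Proposition 3, $\mathcal E(\hat g)/r^2\to^p\kappa\lambda_0^2/2$. Lemma 4 and the bound $\mathcal E(g_{r\theta})\le Kr^2|\theta|^2$ give convergence of the means. Substituting (15), and (11) with $\tau=0$, yields (1).

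*Finite $J$.* Outside an event of probability $o(r^2)$, the vote is
$$\mathbf 1\big(S>s_0+r\operatorname{med}_j\hat\theta^j\cdot\tilde X\big).$$
Its excess cost is $\mathbb E_X\Psi(V,r\operatorname{med}_j\hat\theta^j\cdot\tilde X)$.

Given the fits, $(\hat u^j\cdot Z)_{j\le J}$ is Gaussian and independent of $V$, with covariances $\hat u^i\cdot\hat u^j$. By Proposition 3, jointly with $V$,
$$(\hat\theta^j\cdot\tilde X)_{j\le J}\to^d\lambda_0\big(\sqrt{q_\tau}\,\varepsilon_0+\sqrt{1-q_\tau}\,\varepsilon_j\big)_{j\le J},\tag{16}$$
where $\varepsilon_0,\dots,\varepsilon_J$ are standard normals, independent of each other and of $V$. The median of the limit has second moment $\lambda_0^2\{q_\tau+(1-q_\tau)v_J\}$. Third moments are bounded by Lemma 4, so
$$\frac{\mathbb E\,\mathcal E(\hat g^B_J)}{r^2}\to\frac{\kappa\lambda_0^2}2\{q_\tau+(1-q_\tau)v_J\}.\tag{17}$$
By (11), $r^2$ is now $(1+\tau)^{2/3}$ times its value for the original sample. This proves (2).

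*The case $J=\infty$.* Let $\Pi_n$ be the bootstrap law of $\hat\theta^1\cdot\tilde X$, given the data and $\tilde X$. The fits are conditionally independent and identically distributed. So (16), applied for every $J$, gives convergence of all mixed moments of integrals of bounded continuous functions against $\Pi_n$. Hence, jointly with $V$, the random measure $\Pi_n$ converges in distribution to
$$N\big(\lambda_0\sqrt{q_\tau}\,\varepsilon_0,\ \lambda_0^2(1-q_\tau)\big).$$

Fix $\epsilon\in(0,1/8)$, and let $y_\pm$ be the quantiles of $\Pi_n$ at levels $1/2\pm2\epsilon$. They converge in distribution to the quantiles of the limit. Their third moments are bounded, because $|y_\pm|^3\le4\int|y|^3d\Pi_n$.

By Markov's inequality, outside an event of probability $o(r^2)$, the exceptional event of Lemma 4 has bootstrap probability at most $\epsilon$. The vote is then $1$ for $S>s_0+ry_+$ and $0$ for $S\le s_0+ry_-$. Its expected excess cost thus differs from $\mathbb E\Psi(V,ry_+)$ by at most
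$$Kr^2\,\mathbb E\int_{y_-}^{y_+}|y|\,dy+o(r^2).$$
Letting $n\to\infty$ and then $\epsilon\to0$ gives (17) with $v_\infty=0$. ■

**Remark 1.** Equation (16) explains why the vote helps even though it remains a hard decision. With full-size resamples, each fit has $2^{2/3}$ times the squared error of the original fit. Only the fraction $q_1\approx0.218$ of that squared error is common to the fits. At a new observation the remaining errors are asymptotically independent and symmetric, so a large vote removes them.

**Remark 2.** The block length does not enter the limit. Only observations near the decision boundary affect the local score, and under Assumption 3 they rarely occur close together in time. The resampling scheme matters only through (8). In particular, the gain does not require bootstrap consistency.

**Remark 3.** Proposition 1 does not conflict with Proposition 5 of Lee and Yang (2005), which concerns an asymptotically normal quantile regression. Nor does it say that bagged maximum score beats a correctly specified quantile regression, which converges at a faster rate. It measures what the vote adds to a given unstable predictor.

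## 6 Conclusions

With a growing number of Gaussian regressors and under Assumptions 1–3, voted bagging lowers the leading term of the excess cost of the maximum score predictor. The factor depends only on the relative size of the resamples and the number of votes. For ordinary bagging, three votes already give an improvement, and the limiting factor is $0.345$. The benefit of voting is therefore not confined to small samples.

The proof uses the growth of $k$ to make the angle between fits deterministic, and it uses Gaussian regressors to make the limiting field isotropic. We have not determined whether the same constants hold for other designs, or whether the full-size vote always helps when $k$ is fixed.
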